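# Changing Stragglers Limit Acceleration in Distributed Optimization with Redundant Cost Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many rounds a server needs to minimize the aggregate cost of $n$ agents when, in each round, up to $r$ of them do not answer. As in the work of Liu, Gupta and Vaidya, each cost is $\mu$-smooth and the average of any $n-r$ costs is $\gamma$-strongly convex. Let $\kappa=\mu/\gamma$. Under exact redundancy these averages share a minimum point, so stragglers cause no loss of accuracy. We show that they do cause a loss of speed. For convex costs, large $\kappa$, unrestricted dimension and $\min\{r,n-r\}\ge700\log_2(1+\kappa r/n)$, the optimal number of rounds for relative error $\delta\le1/10$ is
$$\Theta\Big(\big(\sqrt\kappa+\kappa\sqrt{r/n}\,\big)\log(1/\delta)\Big).$$
Under these conditions, a constant fraction of stragglers rules out acceleration. The lower bound uses quadratic costs. It holds for randomized algorithms that know the straggler schedule, receive stale gradients, and make any dimension-independent number of queries. The upper bound is attained by Nesterov's method with capped momentum. For such algorithms, the logarithmic condition on the number of agents cannot be dropped.

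## 1 Introduction

In server-based distributed optimization, agent $i\in[n]=\{1,\dots,n\}$ holds a cost function $Q_i:\mathbb R^d\to\mathbb R$, and the server seeks
$$x^*=\arg\min_x\sum_{i=1}^nQ_i(x).$$
A server that waits for all agents runs at the pace of the slowest. Liu, Gupta and Vaidya [1] let it proceed after $n-r$ replies and treat the other agents as *stragglers*. In their classification, the case with stragglers and no faulty agents is **Problem C**. They control the resulting error by the following property. For $S\subseteq[n]$, write $Q_S=|S|^{-1}\sum_{i\in S}Q_i$, and let $x_S$ be its minimum point, which will be unique for the sets we use.

**Definition 1 ($(0,r;\epsilon)$-redundancy [1]).** The costs have $(0,r;\epsilon)$-redundancy if $\|x_S-x^*\|\le\epsilon$ whenever $|S|\ge n-r$. The redundancy is *exact* if $\epsilon=0$.

Suppose that each $Q_i$ is $\mu$-smooth and that each $Q_S$ with $|S|\ge n-r$ is $\gamma$-strongly convex. Put $\kappa=\mu/\gamma$. The analysis in [1] requires a positive *resilience margin* $\alpha=1-\kappa r/n$. With exact gradients and exact redundancy, Theorem 4 of [1] gives relative error $\delta$ after $O(\kappa^2\alpha^{-2}\log(1/\delta))$ rounds. We ask how far this can be improved by any algorithm of the following kind.

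**Definition 2 (first-order algorithm with stragglers).** A *schedule* is a sequence of sets $S^t\subseteq[n]$ with $|S^t|\ge n-r$. In round $t=0,\dots,T-1$, the server sends query points to the agents. It may send several points to an agent, and different points to different agents. Each agent in $S^t$ then returns its value and gradient at **every point sent to it so far**. The other agents are silent in that round. After $T$ rounds the server outputs $\widehat x$. The queries and the output are arbitrary measurable functions of the replies received and of the server's random coins.

This covers the algorithm of [1] with any gradient aggregator, and its variant with stale gradients. An update made without waiting for new replies only adds queries to the current round.

Our upper bound needs one broadcast point per round and no stale gradients.

> **Algorithm 1: Nesterov's method with capped momentum.**
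>
> **Input:** $\mu$, a parameter $\theta>0$, and a point $y^0=z^0$.
>
> In round $t$, let $\theta_t=\max\{\theta,\,32/(64+t)\}$.
>
> **Step 1:** Broadcast $x^t=(1-\theta_t)y^t+\theta_tz^t$.
>
> **Step 2:** Let $g^t$ be the average of the first $n-r$ gradients received at $x^t$. Set
> $$y^{t+1}=x^t-\frac{g^t}{2\mu},\qquad z^{t+1}=z^t-\frac{g^t}{2\mu\theta_t}.$$
>
> If $\theta>1/2$, use gradient descent instead: $x^t=y^t$ and $y^{t+1}=y^t-g^t/\mu$.

### 1.1 The open problem and our results

Assume exact redundancy. If the same agents always straggle, Nesterov's method on the remaining agents needs $O(\sqrt\kappa\log(1/\delta))$ rounds. If the stragglers change, standard arguments only place the coefficient of $\log(1/\delta)$ between $\sqrt\kappa$ and $\kappa$.

Table 1 determines this coefficient for $\kappa$ above an absolute constant and unrestricted dimension. Two of its rows need the condition
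$$\min\{r,n-r\}\ge700\log_2(1+\kappa r/n).\tag{1}$$

**Table 1.** Number of rounds divided by $\log(1/\delta)$, under exact redundancy.

| Regime | Bound in [1] | Optimal value |
|---|---|---|
| $\alpha>0$ | $O(\kappa^2/\alpha^2)$ | $\Theta(\sqrt\kappa)$ |
| $\alpha\le0$, convex costs, and (1) | none | $\Theta(\kappa\sqrt{r/n})$ |
| $r\ge n/100$ and (1) | none | $\Theta(\kappa)$ |

A positive margin is therefore not needed for linear convergence. Under (1), the quantity $\kappa r/n=1-\alpha$ governs something else: full acceleration is possible exactly when it stays bounded.

Section 2 reviews related work. Section 3 states the lower bound, which is our main result. Section 4 gives the upper bound and combines the two. Section 5 summarizes and lists limitations. The appendices contain the proofs of the theorems.

## 2 Related work

**Redundancy in cost functions.** Gupta and Vaidya [2] used exact redundancy to characterize Byzantine fault-tolerant optimization, and [3] treats the approximate version. Stragglers are included in [1] and its later version [4]. These papers analyze gradient descent and its stochastic variant. We know of no earlier lower bound on rounds in this model beyond the classical $\Omega(\sqrt\kappa\log(1/\delta))$ [5, 6].

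**Acceleration with incomplete gradients.** Acceleration is known to survive gradient errors that are a small multiple of $\gamma\|x-x^*\|$; see Jambulapati et al. [7] and the comparison in Gaucher et al. [8]. Stragglers cause an error of this size when $\kappa r/n$ is small, so our upper bound in that regime is close to known results. The regime $\kappa r/n\gg1$ falls outside that condition.

For convex costs with a common minimum point, Woodworth and Srebro [9] obtain the coefficient $\sqrt\kappa+\kappa/m$ from independent random minibatches of size $m$; see also [10]. Our lower bound shows that a worst-case schedule can be much slower, even when 99% of the agents answer in every round.

Guille-Escuret et al. [11] rule out acceleration when gradients are constrained only relative to the minimum point. Here all replies must come from $n$ fixed smooth functions.

**Asynchronous optimization and changing networks.** Acceleration under a fixed delay is studied in [12, 13], and time complexity with unequal worker speeds in [14]. Closest to our construction are the lower bounds for time-varying networks of Kovalev et al. [15] and Metelev et al. [16, 17]. We take from them the idea that information can cross a changing graph slowly although every individual graph is well conditioned. Their adversary redesigns the graph over time. Ours must fix $n$ matrices in advance and may only withhold $r$ of them. Moreover, *every* average of $n-r$ matrices must be well conditioned, whether or not it occurs in the schedule.

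**Proof techniques.** We build on Nesterov's chain [6] and on random rotations, as in [18]. The reduction in Appendix A.4 is in the spirit of the block Krylov reduction of Chewi et al. [19]. Appendix B modifies the usual potential for Nesterov's method [20].

## 3 Lower bound for Problem C

We use the two assumptions that [1] makes for Problem C.

**Assumption 1.** Each $\nabla Q_i$ is $\mu$-Lipschitz.

**Assumption 2.** $Q_S$ is $\gamma$-strongly convex whenever $|S|\ge n-r$.

**Theorem 1.** *There are absolute constants $C$ and $\kappa_0$ for which the following holds. Let $0\le r<n$ and $\kappa=\mu/\gamma\ge\kappa_0$, and define*
$$\Lambda=\min\Big\{1+\frac{\kappa r}{n},\ 2^{\min\{r,n-r\}/700}\Big\}.$$
*For all integers $T,q\ge1$, there are a dimension $d\le2(q+1)(T+\kappa)^2$ and a schedule with the following property. For every algorithm in Definition 2 that uses $T$ rounds and at most $q$ queries in total, there are strictly convex quadratics $Q_1,\dots,Q_n$ on $\mathbb R^d$ such that:*

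- *Assumptions 1 and 2 hold;*
- *all $Q_i$ have the same minimum point $x^*$, and $\|x^*\|=1$;*
- *with the expectation taken over the algorithm's coins,*
$$\mathbb E\|\widehat x-x^*\|^2\ge\frac1{50}\exp\Big(-\frac{CT}{\sqrt{\kappa\Lambda}}\Big).$$

The schedule does not depend on the algorithm, so the server may know it in advance.

Intuitively, the server must discover a chain of coordinates in order. Every agent holds the links between consecutive coordinates. Each agent also holds long links over some stretches of the chain, and it straggles while the server is crossing those stretches. The long links improve the conditioning, but the server receives each one only after it has become useless.

The difficulty is to keep enough long links after the removal of *any* $r$ agents. We use stretches of all dyadic lengths from about $\sqrt{n/r}$ upward, assigned to nested random groups of agents. Under (1), a chain of length $N$ then has condition number $O(N\sqrt{n/r})$, in place of the usual $N^2$.

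Each cost in Theorem 1 determines $x^*$ by itself, so the instance has $(f,r;\epsilon)$-redundancy in the sense of [1] for all admissible $f$ and $\epsilon$. The bound therefore also applies to the stochastic Problem CS of [1]. When $f\le r$, it applies to the Byzantine Problems D and DS as well.

## 4 Upper bound for Problem C

The sharp form of the upper bound uses one more assumption.

**Assumption 3.** For all $i$ and $x$, $\;Q_i(x)\ge Q_i(x^*)+\langle\nabla Q_i(x^*),x-x^*\rangle$.

This holds if every $Q_i$ is convex. It also holds for nonconvex costs that are all minimized at $x^*$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 and $(0,r;\epsilon)$-redundancy hold, with $0\le r<n$. Let $\lambda=r/(n-r)$. Put $\nu=\lambda$ if Assumption 3 is imposed, and $\nu=\kappa\lambda^2$ if it is not. Define*
$$\theta=\sqrt{1/\kappa+32\nu},\qquad \mathsf K=\kappa\min\{1,\theta\}.$$
*Then, for every schedule and every $T\ge0$, Algorithm 1 satisfies*
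$$\|y^T-x^*\|\le5\exp\Big(-\frac T{66\,\mathsf K}\Big)\|y^0-x^*\|+14\kappa\epsilon.$$

No condition on $\alpha$ is needed, and the schedule may be chosen adaptively. Under Assumption 3, the theorem says that momentum can safely be carried for on the order of $\min\{\sqrt\kappa,\sqrt{n/r}\}$ rounds.

### 4.1 Discussions

Consider costs that satisfy Assumptions 1 and 2, exact redundancy, and $\|x^*\|\le1$. Let $T^*(\delta)$ be the least number of rounds in which an algorithm can guarantee $\mathbb E\|\widehat x-x^*\|^2\le\delta^2$ for all such costs, all schedules and all dimensions. The number of queries may be any quantity that does not depend on $d$. Define $T^*_{\rm cvx}(\delta)$ in the same way for convex costs.

**Corollary 1.** *Let $\kappa\ge\kappa_0$ and $0<\delta\le1/10$. With absolute implied constants:*

1. *If (1) holds, then $T^*_{\rm cvx}(\delta)=\Theta\big((\sqrt\kappa+\kappa\sqrt{r/n})\log(1/\delta)\big)$.*
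2. *If $\alpha>0$, then $T^*(\delta)=\Theta(\sqrt\kappa\log(1/\delta))$.*
3. *If (1) holds and $r\ge n/100$, then $T^*(\delta)=\Theta(\kappa\log(1/\delta))$.*
4. *In all cases, $T^*(\delta)=O\big(\binom nr\sqrt\kappa\log(1/\delta)\big)$.*

*Proof.* Theorem 1 gives $T^*\ge T^*_{\rm cvx}=\Omega(\sqrt{\kappa\Lambda}\log(1/\delta))$. Here $\Lambda\ge1$ always, and $\Lambda=1+\kappa r/n$ under (1).

For the upper bounds, apply Theorem 2 with $y^0=0$. Part 3, and part 1 for $r>n/2$, follow from $\mathsf K\le\kappa$. Part 1 for $r\le n/2$ follows from $\lambda\le2r/n$. In part 2 we have $\lambda\le2/\kappa$, so $\mathsf K\le\sqrt{129\kappa}$.

For part 4, run a separate straggler-free copy of Algorithm 1 on each $Q_S$ with $|S|=n-r$, and send all their current query points in every round. At least one copy can advance in each round. After $\binom nr k$ rounds some copy has made $k$ steps, and Theorem 2 with $r=0$ applies to it. ∎

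Part 4 explains why a condition like (1) is needed. Take $r=n/2$. If $n=o(\log\kappa)$, the coefficient of $\log(1/\delta)$ is $\kappa^{1/2+o(1)}$. Once $n$ exceeds a sufficiently large multiple of $\log\kappa$, it is $\Theta(\kappa)$.

## 5 Summary

We determined the round complexity of Problem C for convex costs under exact redundancy, for large $\kappa$, unrestricted dimension and condition (1). Changing stragglers multiply the accelerated complexity by $\Theta(\sqrt{1+\kappa r/n})$. In this setting, stale gradients, individual queries, randomization and knowledge of the schedule save at most a constant factor over Algorithm 1.

**Discussion on limitations.** Our bounds leave a gap in two regimes. First, they need not match when (1) fails and $\kappa r/n$ is large. Second, without Assumption 3 and for $1/\kappa\ll r/n\ll1$, they only place the coefficient between $\kappa\sqrt{r/n}$ and $\min\{\kappa,\kappa^{3/2}r/n\}$, given (1).

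The constants in Theorem 1 are large, and we have not optimized them. Its dimension must grow with $q$, since $d+1$ queries determine a quadratic. Theorem 2 does not treat noise or Byzantine agents, and we do not claim that its term $14\kappa\epsilon$ is optimal.

## References

[1] S. Liu, N. Gupta, N. H. Vaidya. Utilizing redundancy in cost functions for resilience in distributed optimization and learning. arXiv:2110.10858, 2021.

[2] N. Gupta, N. H. Vaidya. Resilience in collaborative optimization: redundant and independent cost functions. arXiv:2003.09675, 2020.

[3] S. Liu, N. Gupta, N. H. Vaidya. Approximate Byzantine fault-tolerance in distributed optimization. PODC, 2021.

[4] S. Liu, N. Gupta, N. H. Vaidya. Impact of redundancy on resilience in distributed optimization and learning. arXiv:2211.08622, 2022.

[5] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

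[6] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[7] A. Jambulapati, J. Li, T. Schramm, K. Tian. Robust regression revisited: acceleration and improved estimation rates. NeurIPS, 2021.

[8] R. Gaucher, A. Dieuleveut, H. Hendrikx. From inexact gradients to Byzantine robustness: acceleration and optimization under similarity. arXiv:2602.03329, 2026.

[9] B. Woodworth, N. Srebro. An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. arXiv:2106.02720, 2021.

[10] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: the role of oracle models. arXiv:2610.38354, 2026.

[11] C. Guille-Escuret, A. Ibrahim, B. Goujaud, I. Mitliagkas. Gradient descent is optimal under lower restricted secant inequality and upper error bound. NeurIPS, 2022.

[12] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

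[13] M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: delay-resistant acceleration with momentum. arXiv:2610.37444, 2026.

[14] A. Tyurin. Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult. arXiv:2609.17483, 2026.

[15] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

[16] D. Metelev, A. Rogozin, D. Kovalev, A. Gasnikov. Is consensus acceleration possible in decentralized optimization over slowly time-varying networks? arXiv:2301.11817, 2023.

[17] D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.

[18] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

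[19] S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan. Query lower bounds for log-concave sampling. FOCS, 2023.

[20] N. Bansal, A. Gupta. Potential-function proofs for gradient methods. *Theory of Computing* 15, 2019.

## Appendix A. Proof of the theorem in Section 3

We construct the groups of agents, then one piece of the chain, and then the whole chain. A random rotation finally extends the bound to all algorithms. All constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### A.1 Lemma 1 on groups of agents

Consider the complete binary tree with nodes $(j,k)$, where $0\le j\le L$ is the height and $0\le k<2^{L-j}$. The parent of $(j,k)$ is $(j+1,\lfloor k/2\rfloor)$. Call a nonempty set of nodes *closed* if it contains all ancestors of its members.

**Lemma 1.** *Let $L\ge1$, $b\ge8(L+1)$ and $p\ge88b$ be integers. There are sets $G_{j,k}\subseteq[p]$ with the following properties.*

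*(i) If a closed set has at most two nodes of each height, then the union of its sets $G_{j,k}$ has at most $b/2$ elements.*

*(ii) For every $Z\subseteq[p]$ with $|Z|\le b$ and every $j$, at most $256\cdot2^{j/4}$ indices $k$ satisfy $|G_{j,k}\setminus Z|<2^{-j/4}b/320$.*

*Proof.* Each node of height $j$ draws $s_j=\lceil2^{-j/4}b/64\rceil$ independent uniform elements of $[p]$. Let $G_{j,k}$ consist of the values drawn by $(j,k)$ and its ancestors. Since $\sum_{j\ge0}2^{-j/4}<8$,
$$\sum_{j=0}^Ls_j\le b/8+L+1\le b/4.$$
This proves (i) for every outcome.

Let $\beta=2b/p\le1/44$. Consider a closed set with $h$ nodes that makes $\sigma\ge4b$ draws, and note that $\sigma\ge h$. The probability that these draws take at most $2b$ distinct values is at most
$$\binom p{2b}\beta^\sigma\le(e/\beta)^{2b}(4\beta)^{4b}4^{-h}=(16e\beta)^{2b}\,4^{-h}.$$
The number of closed sets with $h$ nodes is at most the Catalan number $\mathrm{Cat}_h$, and $\sum_{h\ge1}\mathrm{Cat}_h4^{-h}=1$. As $16e\beta<1$, there is an outcome in which every closed set with at least $4b$ draws has more than $2b$ distinct values. Fix such an outcome.

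Suppose that (ii) fails for some $Z$ and $j$. Since $256\cdot2^{j/4}\ge4b/s_j$, we can select $\lceil4b/s_j\rceil\le5b/s_j$ nodes of height $j$, each with $|G_{j,k}\setminus Z|<s_j/5$. Together with their ancestors, they form a closed set with at least $4b$ draws. These draws take at most $|Z|+(5b/s_j)(s_j/5)\le2b$ values, a contradiction. ∎

### A.2 Lemma 2 on one piece of the chain

For $x\in\mathbb R^N$ and an interval $I\subseteq[N]$, define
$$\mathrm{Var}_I(x)=\min_{a\in\mathbb R}\sum_{u\in I}(x_u-a)^2,\qquad\mathcal P_I(x)=\sum_{u:\,u,u+1\in I}(x_{u+1}-x_u)^2.$$
We omit the subscript when $I=[N]$. Taking $a$ to be the first entry in $I$ and using the Cauchy–Schwarz inequality gives
$$\mathrm{Var}_I(x)\le|I|^2\,\mathcal P_I(x).\tag{2}$$
Also, $\mathrm{Var}_I$ is at least the sum of $\mathrm{Var}_J$ over any family of disjoint subintervals $J$ of $I$.

A symmetric matrix $A$ *jumps over* an integer $c$ if $A_{uv}\ne0$ for some $u\le c$ and $v\ge c+2$.

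**Lemma 2.** *There is an absolute constant $C_0\ge2$ for which the following holds. Let $b,L\ge0$, $\ell\ge1$ and $p\ge\max\{1,88b\}$ be integers, and put $N=2^L\ell$. If $L\ge1$, assume that $b\ge8(L+1)$ and $\ell^2\ge p/b$. Then there are symmetric $N\times N$ matrices $A_1,\dots,A_p$ such that:*

*(a) $0\preceq A_i\preceq5I$, and the kernel of $A_i$ consists of the constant vectors;*

*(b) for each $c$, at most $b/2$ of the matrices jump over $c$;*

*(c) for every $S\subseteq[p]$ with $|S|\ge p-b$ and every $x$,*
$$\mathrm{Var}(x)\le C_0N\ell\cdot\frac1p\sum_{i\in S}x^\top A_ix.$$

*Proof.* If $L=0$, take $x^\top A_ix=\mathcal P(x)$. This matrix is tridiagonal and has norm at most 4, and (c) follows from (2). Assume now that $L\ge1$.

**First**, we define the matrices. Associate with node $(j,k)$ the interval
$$I_{j,k}=\{k2^j\ell+1,\dots,(k+1)2^j\ell\}.$$
For $0\le j<L$ and $0\le k\le2^{L-j}-2$, put $J_{j,k}=I_{j,k}\cup I_{j,k+1}$. Agent $i$ *owns* $J_{j,k}$ if $i$ belongs to the set $G_{j,k}$ of Lemma 1.

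For agent $i$, join $u$ to $u+1$ whenever some interval owned by $i$ contains both. The connected components form a partition $\Pi_i$ of $[N]$ into intervals, and each owned interval lies in one part. Define
$$x^\top A_ix=\mathcal P(x)+\sum_{I\in\Pi_i}\mathrm{Var}_I(x).$$
The second term is the quadratic form of an orthogonal projection that annihilates constants. Hence (a) holds.

**Second**, we prove (b). If $A_i$ jumps over $c$, then $c$ lies in an interval $J_{j,k}$ owned by $i$. For each height $j$, define $k_j$ by $c\in I_{j,k_j}$. Then $k\in\{k_j-1,k_j\}$. The existing nodes of the form $(j,k_j-1)$ or $(j,k_j)$ make up a closed set, because $\lfloor k_j/2\rfloor=k_{j+1}$ and $\lfloor(k_j-1)/2\rfloor\in\{k_{j+1}-1,k_{j+1}\}$. Lemma 1(i) now gives (b).

**Third**, we prove (c). Fix $S$ and $x$, and put $\mathcal E=p^{-1}\sum_{i\in S}x^\top A_ix$. Since $|S|\ge p/2$, we have $\mathcal P(x)\le2\mathcal E$.

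Whenever $J_{j,k}$ is defined, let $h_{j,k}$ be the mean of $x$ on $I_{j,k+1}$ minus its mean on $I_{j,k}$. Then
$$\mathrm{Var}_{J_{j,k}}(x)=\mathrm{Var}_{I_{j,k}}(x)+\mathrm{Var}_{I_{j,k+1}}(x)+2^{j-1}\ell\,h_{j,k}^2.\tag{3}$$
We will show that $\sum_kh_{j,k}^2=O(\ell\mathcal E)$ uniformly in $j$.

At height 0, (2) and (3) give $h_{0,k}^2\le8\ell\,\mathcal P_{J_{0,k}}(x)$. Each pair $\{u,u+1\}$ lies in at most two intervals $J_{0,k}$, so
$$\sum_kh_{0,k}^2\le32\,\ell\mathcal E.\tag{4}$$

For fixed $j$ and fixed parity of $k$, the intervals $J_{j,k}$ are disjoint. The sum of $\mathrm{Var}_{J_{j,k}}(x)$ over the intervals of height $j$ owned by $i$ is therefore at most $2x^\top A_ix$. Summing over $i\in S$ and using (3),
$$\sum_k|G_{j,k}\cap S|\;2^{j-1}\ell\,h_{j,k}^2\le2p\,\mathcal E.\tag{5}$$

Let $W_j$ be the set of indices $k\le 2^{L-j}-2$ with $|G_{j,k}\cap S|<2^{-j/4}b/320$. By Lemma 1(ii), $|W_j|\le256\cdot2^{j/4}$. Define
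$$X_j=\Big(\sum_{k\notin W_j}h_{j,k}^2\Big)^{1/2},\qquad Y_j=\sum_{k\in W_j}|h_{j,k}|.$$
From (5) and $p/b\le\ell^2$,
$$X_j^2\le1280\cdot2^{-3j/4}\,\ell\mathcal E.\tag{6}$$

The indices in $W_j$ have too few owners in $S$, so we control them through the level below. For $1\le j<L$, comparing the means of four consecutive intervals gives
$$h_{j,k}=\tfrac12h_{j-1,2k}+h_{j-1,2k+1}+\tfrac12h_{j-1,2k+2}.$$
Take absolute values and sum over $k\in W_j$. At most $3|W_j|$ indices occur on the right, each with total coefficient at most 1. Separating those in $W_{j-1}$ from the others, and using (6), we obtain
$$Y_j\le Y_{j-1}+\sqrt{3|W_j|}\,X_{j-1}\le Y_{j-1}+O\big(2^{-j/4}\sqrt{\ell\mathcal E}\big).$$
By (4) and $|W_0|\le256$, we have $Y_0=O(\sqrt{\ell\mathcal E})$. The increments are summable, so $Y_j=O(\sqrt{\ell\mathcal E})$ uniformly in $j$. Thus
$$\sum_kh_{j,k}^2\le X_j^2+Y_j^2=O(\ell\mathcal E).$$

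Finally, $J_{j,2k}=I_{j+1,k}$. Applying (3) from the root down to the leaves, and (2) at the leaves,
$$\mathrm{Var}(x)=\sum_k\mathrm{Var}_{I_{0,k}}(x)+\sum_{j=0}^{L-1}2^{j-1}\ell\sum_{k\text{ even}}h_{j,k}^2\le\ell^2\mathcal P(x)+O(N\ell\mathcal E)=O(N\ell\mathcal E).\qquad∎$$

### A.3 Lemma 3 on the whole chain

Set $\kappa_0=200C_0$.

**Lemma 3.** *Let $n,r,\mu,\gamma,T$ and $\Lambda$ be as in Theorem 1. For some $D\le T+\kappa$, there are symmetric $D\times D$ matrices $H_1,\dots,H_n$, a unit vector $v\in\mathbb R^D$, subspaces $V_0\subseteq\dots\subseteq V_T$ of $\mathbb R^D$, and a schedule such that:*

*(a) $0\prec H_i\preceq\mu I$, and $|S|^{-1}\sum_{i\in S}H_i\succeq\gamma I$ whenever $|S|\ge n-r$;*

*(b) $H_iv\in V_0$ and $H_iV_t\subseteq V_{t+1}$ for all $t<T$ and $i\in S^t$;*

*(c) $\mathrm{dist}(v,V_T)^2\ge\frac3{64}\exp(-CT/\sqrt{\kappa\Lambda})$ for an absolute constant $C$.*

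*Proof.* **First**, we choose the parameters. Put
$$m=n-r,\qquad b=\min\{r,\lfloor m/87\rfloor\},\qquad p=m+b,\qquad\kappa'=\frac{\kappa}{50C_0}\ge4.$$
Then $88b\le p\le n$. Let $L$ be the largest positive integer satisfying $8(L+1)\le b$ and $2^L\le\kappa'b/(4p)$. If there is none, let $L=0$. In both cases $\kappa'2^{-L}\ge4$.

Let $\ell$ be the largest even integer not exceeding $\sqrt{\kappa'2^{-L}}$. Then $\ell\ge\frac12\sqrt{\kappa'2^{-L}}$, so $\ell^2\ge p/b$ if $L\ge1$. Lemma 2 therefore applies, and $N=2^L\ell$ satisfies
$$N\ell\le\kappa',\qquad N\ge\tfrac12\sqrt{\kappa'2^L}.\tag{7}$$

We claim that $2^L=\Omega(\Lambda)$. If $m<87$, then $\Lambda<2$ and the claim is trivial. Otherwise $b\ge\min\{r,m\}/87-1$ and $b/p\ge r/(175n)$. The second inequality holds because either $b=r$ and $p=n$, or $b\ge m/174$. By the maximality of $L$,
$$2^L\ge\min\big\{2^{b/8}/4,\ \kappa'b/(8p)\big\}.$$
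Together with $2^L\ge1$, this proves the claim. Hence $N=\Omega(\sqrt{\kappa\Lambda})$.

**Second**, we define the matrices and prove (a). Put $B=N/2$, $E=\lceil T/B\rceil+1$ and $D=(E+1)B$. Then $D\le T+3B\le T+\kappa$.

Split $x\in\mathbb R^D$ into consecutive blocks $x^{(0)},\dots,x^{(E)}\in\mathbb R^B$. Set $\xi_k=2^kx^{(k)}$. For $k<E$, let $\zeta_k=(\xi_k,\xi_{k+1})\in\mathbb R^N$ be the $k$-th *window*. With the matrices of Lemma 2, define
$$x^\top H_ix=\frac\mu{25}\Big(\|\xi_0\|^2+\sum_{k=0}^{E-1}4^{-k}\,\zeta_k^\top A_i\zeta_k\Big)\quad\text{for }i\le p,\qquad H_i=\mu I\quad\text{for }i>p.$$
We have $4^{-k}\|\zeta_k\|^2=\|x^{(k)}\|^2+4\|x^{(k+1)}\|^2$ and $A_i\preceq5I$, so $H_i\preceq\mu I$. If $x^\top H_ix=0$ for some $i\le p$, then $\xi_0=0$ and every window is constant, so $x=0$. Thus $H_i\succ0$.

For the lower bound, note that
$$\|\xi_{k+1}\|^2\le2\|\xi_k\|^2+2\|\xi_{k+1}-\xi_k\|^2\le2\|\xi_k\|^2+4\,\mathrm{Var}(\zeta_k).$$
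Multiply by $4^{-k-1}$ and sum over $k<E$. Since $\|x\|^2=\sum_k4^{-k}\|\xi_k\|^2$, rearranging gives
$$\|x\|^2\le2\|\xi_0\|^2+2\sum_{k=0}^{E-1}4^{-k}\,\mathrm{Var}(\zeta_k).$$
For $S\subseteq[p]$ with $|S|=m=p-b$, Lemma 2(c) and (7) now yield
$$\|x\|^2\le\frac{50C_0N\ell}{\mu}\cdot\frac1m\sum_{i\in S}x^\top H_ix\le\frac1\gamma\cdot\frac1m\sum_{i\in S}x^\top H_ix.$$
For any other $S\subseteq[n]$ of size $m$, replace its members above $p$ by unused members of $[p]$. This cannot increase the sum, so the same bound holds. Larger sets follow by averaging over their subsets of size $m$.

**Third**, we define the schedule and prove (b). Let $v$ be the unit vector whose $k$-th block is proportional to $2^{-k}\mathbf 1$, with the same factor for all $k$. All its windows are constant. Hence $H_iv$ is supported on block 0 for $i\le p$.

Let $V_t$ be the span of the first $B+t$ coordinate vectors. Let $S^t$ consist of those $i\le p$ for which $H_i$ does not jump over $B+t$. Then (b) holds.

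A jump over $B+t$ must come from a window that contains coordinate $B+t$, and there are at most two such windows. By Lemma 2(b), at most $b$ agents of $[p]$ are excluded. Therefore $|S^t|\ge p-b=n-r$, as a schedule requires.

**Finally**, $B+T\le EB$, so $V_T$ is orthogonal to block $E$. Consequently,
$$\mathrm{dist}(v,V_T)^2\ge\frac{4^{-E}}{\sum_{k=0}^E4^{-k}}\ge\frac34\,4^{-E}\ge\frac3{64}\,4^{-T/B}.$$
Since $B=\Omega(\sqrt{\kappa\Lambda})$, this proves (c). ∎

### A.4 Proof of Theorem 1

Take the objects of Lemma 3. Put $M=2(q+1)D$ and $d=DM$. Identify $\mathbb R^d$ with the space of $D\times M$ matrices under the Frobenius inner product. Fix a unit vector $w\in\mathbb R^M$. For an orthogonal map $U$ of $\mathbb R^d$, define
$$Q_i(x)=\tfrac12\big\langle Ux-vw^\top,\ H_i(Ux-vw^\top)\big\rangle.$$
By Lemma 3(a), these costs are strictly convex and satisfy Assumptions 1 and 2. Their common minimum point $x^*=U^{-1}(vw^\top)$ has norm 1.

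We draw $U$ from the Haar measure and show that every deterministic algorithm satisfies
$$\mathbb E\|\widehat x-x^*\|^2\ge\tfrac12\,\mathrm{dist}(v,V_T)^2.\tag{8}$$
For a randomized algorithm, we then average (8) over its coins and fix a suitable $U$. The theorem follows from Lemma 3(c), since $3/128>1/50$.

**First**, we describe how to sample $U$ gradually. At each moment, $U$ has been fixed on a subspace $K'$, which it maps onto a subspace $K$. A *uniform completion* extends it by a uniformly random isometry from $K'^\perp$ to $K^\perp$. We use two moves.

- *Forward move.* Given a unit vector in $K'^\perp$, map it to a uniformly random unit vector in $K^\perp$.
- *Backward move.* Given a subspace $\widetilde K\supseteq K$, take an orthonormal basis of $\widetilde K\cap K^\perp$. Choose its preimages as a uniformly random orthonormal frame in $K'^\perp$.

The given vector or subspace may depend on everything sampled so far. Conditionally on that history, either move followed by a uniform completion is itself a uniform completion. Thus, starting from $K=K'=\{0\}$, a bounded number of moves followed by a uniform completion produces a Haar-distributed $U$.

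**Second**, we run the algorithm while sampling $U$. Let $\Gamma_1,\dots,\Gamma_{q+1}$ be independent standard Gaussian $D\times M$ matrices. Let $R_k\subseteq\mathbb R^M$ be the span of the rows of $\Gamma_1,\dots,\Gamma_k$, with $R_0=\{0\}$. Define
$$K(t,k)=\{aw^\top+X:\ a\in V_t,\text{ and all rows of }X\text{ lie in }R_k\}.$$
Begin with a backward move to $K=K(0,0)$.

Suppose that the $k$-th query $x$ is made in round $t$, and that currently $K=K(t,k-1)$. If $x\notin K'$, make a forward move on the normalized component of $x$ orthogonal to $K'$. As its image, use the normalized projection of $\Gamma_k$ onto $K^\perp$. This image is uniform, because $\Gamma_k$ is independent of the history. It lies in $K+\mathrm{span}\{\Gamma_k\}\subseteq K(t,k)$. Whether or not a forward move was needed, enlarge $K$ to $K(t,k)$ by a backward move.

After the last query of round $t$, with $k$ queries made in total, enlarge $K$ to $K(t+1,k)$. Every query $x$ made so far has $Ux\in K(t,k)$. Left multiplication by $H_i$ keeps rows inside $R_k$, so Lemma 3(b) gives
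$$H_i(Ux-vw^\top)\in K(t+1,k)\qquad\text{for all }i\in S^t.$$
Hence $Q_i(x)$ and $\nabla Q_i(x)=U^{-1}H_i(Ux-vw^\top)$ are determined by the part of $U$ already fixed. All replies of round $t$, including the stale ones, can therefore be delivered, and they agree with every completion of $U$.

**Finally**, treat the output as one more query, so that $U\widehat x\in K(T,q+1)$. Let $P$ and $P'$ be the orthogonal projections onto $V_T^\perp$ and $R_{q+1}^\perp$. The map $X\mapsto PXP'$ is an orthogonal projection that annihilates $K(T,q+1)$. Thus
$$\|\widehat x-x^*\|^2=\|U\widehat x-vw^\top\|^2\ge\|Pv\|^2\,\|P'w\|^2.$$
The subspace $R_{q+1}$ is uniformly random and has dimension $M/2$, so $\mathbb E\|P'w\|^2=1/2$. This proves (8). ∎

## Appendix B. Proof of the theorem in Section 4

### B.1 Preliminaries

Translate and rescale so that $x^*=0$, $\mu=1$ and $\gamma=1/\kappa$. In this appendix, $S^t$ denotes the set of exactly $m=n-r$ agents whose gradients are used in round $t$. Define
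$$\widetilde Q_i(x)=Q_i(x)-Q_i(0)-\langle\nabla Q_i(0),x\rangle,\qquad F_t=\frac1m\sum_{i\in S^t}\widetilde Q_i.$$
Each $F_t$ is 1-smooth and $\gamma$-strongly convex, with minimum value 0 at the origin. Moreover,
$$g^t=\nabla F_t(x^t)+e^t,\qquad\|e^t\|=\|\nabla Q_{S^t}(0)\|\le\|x_{S^t}\|\le\epsilon.$$

### B.2 Lemma 4 on changes of the objective

**Lemma 4.** *Let $\bar F$ be a convex combination of the functions $F_s$, and let $\Delta=\bar F-F_t$. Then $\nabla\Delta$ is $2\lambda$-Lipschitz, and for all $y$,*
$$\|\nabla\Delta(y)\|^2\le4\nu\,\big(\bar F(y)+F_t(y)\big).$$

*Proof.* Write $\bar F=m^{-1}\sum_i\pi_i\widetilde Q_i$, where $0\le\pi_i\le1$ and $\sum_i\pi_i=m$. Put $c_i=\pi_i-\mathbf 1[i\in S^t]$. These numbers sum to zero and are at most 1, and they can be positive only outside $S^t$. Hence $\sum_i|c_i|\le2r$, which gives the Lipschitz bound.

Since $\nabla\Delta(0)=0$ and $\bar F(y)+F_t(y)\ge\|y\|^2/\kappa$, the inequality holds with $\nu=\kappa\lambda^2$.

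Under Assumption 3, each $\widetilde Q_i$ is nonnegative and 1-smooth. Evaluating it at $y-\nabla\widetilde Q_i(y)$ shows that $\|\nabla\widetilde Q_i(y)\|^2\le2\widetilde Q_i(y)$. By the Cauchy–Schwarz inequality and $|c_i|\le\pi_i+\mathbf 1[i\in S^t]$,
$$\|\nabla\Delta(y)\|^2\le\frac{2r}m\cdot\frac1m\sum_i|c_i|\,2\widetilde Q_i(y)\le4\lambda\big(\bar F(y)+F_t(y)\big).\qquad∎$$

### B.3 Proof of Theorem 2

Suppose first that $\theta>1/2$. The map $y\mapsto y-\nabla F_t(y)$ is $(1-1/\kappa)$-Lipschitz and fixes the origin. Thus $\|y^{t+1}\|\le(1-1/\kappa)\|y^t\|+\epsilon$, and so $\|y^T\|\le\exp(-T/\kappa)\|y^0\|+\kappa\epsilon$. As $\mathsf K\ge\kappa/2$, the theorem holds in this case.

Assume from now on that $\theta\le1/2$. For either choice of $\nu$,
$$\theta\le\theta_t\le\tfrac12,\qquad\theta^2\ge\max\{1/\kappa,\ 32\nu,\ 8\lambda\}.\tag{9}$$
For $\nu=\kappa\lambda^2$, the last bound follows from $1/\kappa+32\kappa\lambda^2\ge2\sqrt{32}\,\lambda$.

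Our potential uses a moving average $\bar F_t$ of the past objectives. Define
$$\beta_t=\frac{2-\theta_t}{2\theta_t^2},\qquad\omega_t=\frac1{4\theta_t\beta_t}\in(0,1),\qquad\bar F_0=F_0,\qquad\bar F_{t+1}=(1-\omega_t)\bar F_t+\omega_tF_t,$$
$$\Phi_t=\tfrac12\|z^t\|^2+\tfrac12\|z^t-y^t\|^2+\beta_t\bar F_t(y^t).$$
Fix $t$. We omit the superscript $t$ on vectors, write $y^+,z^+$ for the next iterates, and put
$$\vartheta=\theta_t,\quad a=\frac1{2\vartheta},\quad u=z-y,\quad w=u-ag,\quad\Delta=\bar F_t-F_t,\quad\Sigma=\bar F_t(y^+)+F_t(y^+).$$
The updates give $z=x+(1-\vartheta)u$, $\;y^+-y=\vartheta w$, and $z^+-y^+=(1-\vartheta)w$.

**First**, we bound the terms that would also be present for a fixed objective. Expanding the squares, the first two terms of $\Phi_t$ change by
$$-a\langle g,x\rangle-\beta_t\vartheta\langle g,u\rangle+a^2\|g\|^2-\tfrac12\vartheta(2-\vartheta)\|w\|^2.\tag{10}$$
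Smoothness and convexity of $F_t$, both applied at $x$, give
$$F_t(y^+)-F_t(y)\le\vartheta\langle g-e,w\rangle+\tfrac18\|g\|^2\le\vartheta\langle g,u\rangle-\tfrac38\|g\|^2+\vartheta\epsilon\|w\|.\tag{11}$$
Strong convexity gives
$$\langle g,x\rangle\ge F_t(x)+\frac{\|x\|^2}{2\kappa}-\epsilon\|x\|\ge F_t(x)-\frac{\kappa\epsilon^2}2.$$
Smoothness gives $F_t(y^+)\le F_t(x)+\frac\epsilon2\|g\|-\frac38\|g\|^2\le F_t(x)+\epsilon^2/6$. Hence
$$-\langle g,x\rangle\le-F_t(y^+)+\kappa\epsilon^2.\tag{12}$$

**Second**, we account for the change of objective. We have
$$\bar F_{t+1}(y^+)-\bar F_t(y)=\big[F_t(y^+)-F_t(y)\big]-\omega_t\Delta(y^+)+\big[\Delta(y^+)-\Delta(y)\big].\tag{13}$$
By Lemma 4, the last bracket is at most $\vartheta\sqrt{4\nu\Sigma}\,\|w\|+\lambda\vartheta^2\|w\|^2$.

Next, $\beta_t=\theta_t^{-2}-\theta_t^{-1}/2$ and $0\le\theta_{t+1}^{-1}-\theta_t^{-1}\le1/32$. It follows that $0\le\beta_{t+1}-\beta_t\le1/(16\vartheta)$. Since $0\le\bar F_{t+1}(y^+)\le\Sigma$,
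$$(\beta_{t+1}-\beta_t)\bar F_{t+1}(y^+)\le\frac\Sigma{16\vartheta}.\tag{14}$$

The difference $\Phi_{t+1}-\Phi_t$ is the sum of (10), $\beta_t$ times (13), and the left side of (14). Substitute (11) and (12). The terms in $\langle g,u\rangle$ cancel. The coefficient of $\|g\|^2$ is $a^2-3\beta_t/8$, which is negative because $\beta_t\ge3/(4\vartheta^2)$. Since $\beta_t\omega_t=a/2$, we also have
$$-aF_t(y^+)-\beta_t\omega_t\Delta(y^+)=-\frac{\Sigma}{4\vartheta}.$$
Using $\beta_t\vartheta^2\le1$ and $\vartheta\le1/2$, we obtain
$$\Phi_{t+1}-\Phi_t\le-\frac{3\Sigma}{16\vartheta}-\Big(\frac{3\vartheta}4-\lambda\Big)\|w\|^2+\frac{\sqrt{4\nu\Sigma}+\epsilon}\vartheta\,\|w\|+\frac{\kappa\epsilon^2}{2\vartheta}.$$
By Young's inequality and (9),
$$\frac{\sqrt{4\nu\Sigma}}\vartheta\|w\|\le\frac\vartheta4\|w\|^2+\frac\Sigma{8\vartheta},\qquad\frac\epsilon\vartheta\|w\|\le\frac\vartheta4\|w\|^2+\frac{\kappa\epsilon^2}\vartheta,\qquad\lambda\le\frac\vartheta8.$$
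Therefore
$$\Phi_{t+1}-\Phi_t\le-\frac\Sigma{16\vartheta}-\frac\vartheta8\|w\|^2+\frac{3\kappa\epsilon^2}{2\vartheta}.\tag{15}$$

**Third**, we derive the rate. Since $\|y^+\|^2\le\kappa\Sigma$ and $\beta_{t+1}\le\kappa$,
$$\Phi_{t+1}\le\|y^+\|^2+\tfrac32\|z^+-y^+\|^2+\beta_{t+1}\Sigma\le2\kappa\Sigma+2\|w\|^2.$$
Let $h_t=1/(32\kappa\theta_t)$. By (9), $h_t\Phi_{t+1}\le\Sigma/(16\vartheta)+\vartheta\|w\|^2/8$. Thus (15) implies
$$(1+h_t)\big(\Phi_{t+1}-48\kappa^2\epsilon^2\big)\le\Phi_t-48\kappa^2\epsilon^2.$$
All but at most $32/\theta$ rounds have $\theta_t=\theta$. In those rounds $\log(1+h_t)\ge1/(33\kappa\theta)$, since $h_t\le1/32$. Using $\kappa\theta^2\ge1$ and $\mathsf K=\kappa\theta$,
$$\prod_{t<T}(1+h_t)^{-1}\le\exp\Big(-\frac{T-32/\theta}{33\kappa\theta}\Big)\le3\exp\Big(-\frac T{33\,\mathsf K}\Big).$$
Finally, $\beta_0=3$ gives $\Phi_0\le2\|y^0\|^2$, and $\|y^T\|^2\le2\|z^T\|^2+2\|z^T-y^T\|^2\le4\Phi_T$. Hence
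$$\|y^T\|^2\le24\exp\Big(-\frac T{33\,\mathsf K}\Big)\|y^0\|^2+192\kappa^2\epsilon^2.$$
Taking square roots proves the theorem. ∎
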